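\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of two-point concentration of the weak independence number of a random hypergraph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note we give a short proof of S.~Vakhrushev's theorem that, for fixed $k\ge2$ and $\varepsilon>0$, the weak independence number of the binomial random $k$-uniform hypergraph is concentrated on two values when $p\ge n^{-\frac{(k-1)k}{k+1}+\varepsilon}$. The case $k=2$ is due to T.~Bohman and J.~Hofstad. We do not use augmented independent sets, and we do not compute the two values. Instead we combine rough moment bounds with Harris's inequality and the insertion of one edge. A single argument covers all $p=\omega\bigl(n^{-\frac{(k-1)k}{k+1}}\log^{\frac{2k}{k+1}}n\bigr)$, including constant $p$ and $p\to1$.

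Bibliography: 14 titles.
\end{abstract}

\section{Introduction}
This paper concerns the number of values that the independence number of a random hypergraph is likely to take.

\subsection{Definitions and notation}
A \textit{$k$-uniform hypergraph} $H$ consists of a finite set of vertices and a family of its $k$-element subsets, called edges. A vertex set is \textit{(weakly) independent} if it contains no edge. The \textit{independence number} $\alpha(H)$ is the largest size of such a set. An \textit{$s$-set} is a set of $s$ vertices.

The \textit{random hypergraph} $H(n,k,p)$ has $n$ vertices, and each $k$-set is an edge with probability $p$, independently of the others. Thus $H(n,2,p)=G(n,p)$. We keep $k\ge2$ fixed, let $n\to\infty$, and allow $p\in(0,1)$ to depend on $n$. An event holds \textit{a.a.s.} if its probability tends to $1$. A random variable is \textit{concentrated on two values} if it a.a.s.\ belongs to $\{t,t+1\}$ for some deterministic integer sequence $t=t(n)$. Logarithms are natural, $f=\omega(g)$ means $g=o(f)$, and $f\sim g$ means $f/g\to1$.

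\subsection{Background}
For graphs with constant $p$, two-point concentration goes back to B.~Bollob\'as and P.~Erd\H{o}s~\cite{BE} and to D.~Matula~\cite{Mat}. For $\omega(1/n)\le p=o(1)$, A.~Frieze~\cite{Fr} determined $\alpha(G(n,p))$ up to an error $o(1/p)$. T.~Bohman and J.~Hofstad~\cite{BH1} established two-point concentration for $p>n^{-2/3+\varepsilon}$, and later~\cite{BH2} for $p=\omega\bigl((\log n/n)^{2/3}\bigr)$.

For hypergraphs, the first-order asymptotics follow from the work of M.~Krivelevich and B.~Sudakov~\cite{KS}. I.~Denisov and D.~Shabanov~\cite{DS} obtained two-point concentration for constant $p$. S.~Vakhrushev~\cite{V} extended it to $p\ge n^{-\frac{(k-1)k}{k+1}+\varepsilon}$ and showed that the exponent cannot be improved in general.

The difficulty in~\cite{BH1,V} is that, for small $p$, the independence number lies far below the value suggested by the expected number of independent sets. Both papers therefore count \textit{augmented independent sets}, which induce a matching and satisfy a degree condition at every outside vertex. They optimize the size of the matching, locate the threshold for the resulting first moment to within one unit, and then carry out a long variance computation. Large values of $p$ are treated separately.

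Recently M.~Akhmejanova and V.~Kozhevnikov~\cite{AK} proved two-point concentration for many classes of induced subgraphs of $G(n,p)$, with $p$ constant, without computing the two values. By deleting a vertex and applying a weighted second moment, they show that if one size occurs with non-negligible probability, then the preceding size occurs a.a.s. We prove an implication of the same kind by a different method.

\section{New results}
\subsection{Statement of the main theorem}
Our contribution is a short, self-contained proof of the following statement.

\begin{theorem}\label{th:main}
Fix $k\ge2$, and let $p=p(n)\in(0,1)$ satisfy
\begin{equation}\label{eq:p}
p=\omega\left(n^{-\frac{(k-1)k}{k+1}}\log^{\frac{2k}{k+1}}n\right).
\end{equation}
Then $\alpha(H(n,k,p))$ is concentrated on two values. In particular, this holds if $p\ge n^{-\frac{(k-1)k}{k+1}+\varepsilon}$ for some fixed $\varepsilon>0$.
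\end{theorem}

The last sentence is the main theorem of~\cite{V}. It is remarked there that $n^{\varepsilon}$ could be replaced by some power of $\log n$ at the price of more calculation. Our argument gives the power in~\eqref{eq:p} with no extra work. For $k=2$, the condition in~\cite{BH2} is weaker than~\eqref{eq:p}.

\subsection{Proof technique}
Suppose that the independence number is smaller than $s$ with probability at least $c>0$, and also larger than $s$ with probability at least $c$. We estimate in two ways the probability that there is an independent $(s+1)$-set with all independent $s$-sets close to it.

On the one hand, this event is unlikely. If an edge is inserted into an independent $(s+1)$-set, an independent $s$-set survives. Moreover, the hypergraph becomes much more probable, because this part of it has far fewer edges than expected. To avoid overcounting, we need to recognize the place of the insertion afterwards. We therefore colour the edges red and blue, mark the place by a nearby set with no red edges, and insert a blue edge.

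On the other hand, the event has probability at least $c^2-o(1)$. Conditioning a given set to be independent hardly helps to create independent sets far from it, and Harris's inequality transfers this fact to the first independent $(s+1)$-set in a fixed order.

Several ingredients are borrowed. Ordering the sets and then applying Harris's inequality is the device of R.~Boppana and J.~Spencer~\cite{BS}. Lemma~\ref{lm:gap} is a two-colour version of the overlap gap for large independent sets, studied by A.~Coja-Oghlan and C.~Efthymiou~\cite{CE} and by D.~Gamarnik and M.~Sudan~\cite{GS}. Y.~Chen and X.~Guo~\cite{CG} recently combined this gap with the addition of random edges to prove anti-concentration in sparser graphs. They mark a cluster of independent sets by a core obtained through pruning, and they also use the expectation of the reciprocal of the number of independent sets, as we do in Lemma~\ref{lm:plant}.

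Apart from the inequalities of Markov and Chebyshev, the only result we quote is \textit{Harris's inequality}~\cite{Har}: if $A$ and $B$ are increasing events determined by finitely many independent Bernoulli variables, then $\PP(A\cap B)\ge\PP(A)\PP(B)$.

\section{Structure of the proof of Theorem~\ref{th:main}}
Write $\alpha=\alpha(H(n,k,p))$. It suffices to prove that
$$\delta_n:=\max_{s\in\mathbb Z}\ \PP(\alpha<s)\,\PP(\alpha>s)\longrightarrow0.$$
Indeed, let $t$ be the least integer with $\PP(\alpha\le t)>\sqrt{\delta_n}$. Then $\PP(\alpha<t)\le\sqrt{\delta_n}$, and taking $s=t+1$ gives $\PP(\alpha>t+1)\le\sqrt{\delta_n}$.

Suppose that $\delta_n\not\to0$. Then there are a constant $c>0$ and integers $s=s(n)$ such that
\begin{equation}\label{eq:c}
\PP(\alpha<s)\ge c\qquad\text{and}\qquad\PP(\alpha>s)\ge c
\end{equation}
along a subsequence. From now on $n$ is large and belongs to this subsequence. Since $k-1\le\alpha\le n$, we have $k\le s<n$.

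Let $\mathcal G$ be the event that there is an independent $(s+1)$-set $S$ such that $|S\cap T|>s/2$ for every independent $s$-set $T$.

\begin{proposition}\label{pr:upper}
Under~\eqref{eq:p} and~\eqref{eq:c}, $\PP(\mathcal G)=o(1)$.
\end{proposition}

\begin{proposition}\label{pr:lower}
Under~\eqref{eq:p} and~\eqref{eq:c}, $\PP(\mathcal G)\ge c^2-o(1)$.
\end{proposition}

These two conclusions contradict each other, which proves Theorem~\ref{th:main}.

\medskip
\textbf{Organization of the paper.} Section~\ref{sc:prelim} determines $s$ to first order. Propositions~\ref{pr:upper} and~\ref{pr:lower} are proved in Sections~\ref{sc:upper} and~\ref{sc:lower}. In these three sections we assume~\eqref{eq:p} and~\eqref{eq:c}. Section~\ref{sc:concl} contains closing remarks.

\section{Preliminary calculations}\label{sc:prelim}
Let $X$ be the number of independent $s$-sets, and put
$$\tau=-\log(1-p)\ge p,\qquad \Lambda=\tau\binom sk,\qquad L=\log\frac ns.$$
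Thus $\EE X=\binom ns e^{-\Lambda}$. Comparing binomial coefficients factor by factor gives
\begin{equation}\label{eq:binom}
\tau\binom ik\le\left(\frac is\right)^k\Lambda\le\left(\frac is\right)^2\Lambda\qquad(0\le i\le s).
\end{equation}

\begin{lemma}\label{lm:first}
We have $\Lambda\le(s+1-k)(L+O(1))$. Moreover, $L\to\infty$, $\Lambda=o(n)$ and $\Lambda(s/n)^k=o(1)$.
\end{lemma}
\begin{proof}
Since $\binom{s+1}k=\frac{s+1}{s+1-k}\binom sk$, the union bound gives
$$c\le\PP(\alpha>s)\le\binom n{s+1}e^{-\tau\binom{s+1}k}\le\exp\left\{(s+1)\left(L+1-\frac{\Lambda}{s+1-k}\right)\right\}.$$
This proves the first claim. In particular, $p(s/k)^k\le\Lambda=O(s\log n)$, so $s^{k-1}=O(p^{-1}\log n)$. By~\eqref{eq:p} we get $s^{k+1}\log n=o(n^k)$. Together with $\Lambda=O(s\log n)$, this implies the other three claims.
\end{proof}

Let $I$ be the size of the intersection of a fixed $(s+1)$-set with a uniformly random $s$-set. By the union bound,
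\begin{equation}\label{eq:tail}
\PP(I\ge i)\le\binom{s+1}i\left(\frac sn\right)^i\le\left(\frac{5s^2}{in}\right)^i\qquad(1\le i\le s).
\end{equation}

\begin{lemma}\label{lm:overlap}
Fix $a\in(0,1]$ and $\eta>0$. Along any subsequence on which $a\Lambda\le(1-\eta)sL$,
$$\EE\left[e^{\tau\binom Ik}\one_{\{I\le as\}}\right]\le1+o(1).$$
\end{lemma}
\begin{proof}
Fix $K>6$ and put $x_0=Ks/n$. If $I\le x_0s$, the exponent is at most $K^k\Lambda(s/n)^k=o(1)$, so these values contribute at most $1+o(1)$.

For an integer $i=xs$ with $x_0<x\le a$, the bounds~\eqref{eq:binom} and~\eqref{eq:tail} give
$$\PP(I=i)\,e^{\tau\binom ik}\le g(x)^i,\qquad\text{where}\quad g(x)=\frac{5s}{xn}\,e^{x\Lambda/s}.$$
The function $\log g$ is convex, and by Lemma~\ref{lm:first},
$$g(x_0)=\frac5K\,e^{K\Lambda/n}\to\frac5K,\qquad g(a)\le\frac5a\,e^{-\eta L}\to0.$$
Hence $g\le6/K$ on $[x_0,a]$ for large $n$, and the remaining values contribute at most $\sum_{i\ge1}(6/K)^i=6/(K-6)$. As $K$ can be arbitrarily large, the lemma follows.
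\end{proof}

\begin{lemma}\label{lm:order}
We have $\Lambda\sim sL$, $s\to\infty$, $s=o(\Lambda)$ and $\EE X\le e^{o(\Lambda)}$.
\end{lemma}
\begin{proof}
Let $I'$ be the size of the intersection of a fixed $s$-set with a uniformly random one. Adding a vertex to the fixed set, we see that
$$\frac{\EE[X^2]}{(\EE X)^2}=\EE\, e^{\tau\binom{I'}k}\le\EE\, e^{\tau\binom Ik}.$$
Suppose that $\Lambda\le(1-\eta)sL$ along a subsequence, for some fixed $\eta>0$. Then Lemma~\ref{lm:overlap} with $a=1$ and Chebyshev's inequality give $\PP(\alpha<s)=\PP(X=0)\to0$ along it, contrary to~\eqref{eq:c}. Together with Lemma~\ref{lm:first}, this shows that
$$1-o(1)\le\frac{\Lambda}{sL}\le\left(1-\frac{k-1}s\right)(1+o(1)).$$
Therefore $\Lambda\sim sL$ and $s\to\infty$. Since $L\to\infty$, we also have $s=o(\Lambda)$ and $\EE X\le e^{s(L+1)-\Lambda}=e^{o(\Lambda)}$.
\end{proof}

\section{Upper bound: inserting one edge}\label{sc:upper}
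In this section we generate the hypergraph as follows. On each $k$-set place a Poisson number of \textit{red} edges with mean $7\tau/8$ and a Poisson number of \textit{blue} edges with mean $\tau/8$, all these numbers being independent. The $k$-sets that carry at least one edge form $H(n,k,p)$.

Call a vertex set \textit{red-free} if it contains no red edge. Let $b(R)$ be the number of blue edges inside $R$, counted with multiplicity.

\begin{lemma}\label{lm:gap}
Fix $\gamma>0$. A.a.s., for every independent $s$-set $T$ and every red-free $s$-set $R$ with $|T\cap R|\ge0.4s$, we have
$$|T\cap R|>0.95s\qquad\text{and}\qquad b(R)<\gamma\Lambda.$$
\end{lemma}
\begin{proof}
For an integer $i=xs$ with $0.4\le x\le1$, let $W_i$ be the sum of $2^{b(R)}$ over all pairs $(T,R)$ of $s$-sets such that $T$ is independent, $R$ is red-free and $|T\cap R|=i$.

Fix two $s$-sets $T,R$ with $i$ common vertices. The number of edges that lie inside $R$ but not inside $T$ is Poisson with mean
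$$\mu=\Lambda-\tau\binom ik\ge(1-x^2)\Lambda.$$
A Poisson variable $Z$ satisfies $\EE\,2^Z=e^{\EE Z}$. Hence this pair contributes $e^{-\Lambda}e^{-7\mu/8}e^{\mu/8}=e^{-\Lambda-3\mu/4}$ to $\EE W_i$. Given $T$, and writing $j=s-i$, the number of choices for $R$ is
$$\binom sj\binom{n-s}j\le2^s\,\frac{s^j}{j!}\left(\frac ns\right)^j\le(2e)^se^{jL}=e^{(1-x)\Lambda+o(\Lambda)}$$
by Lemma~\ref{lm:order}. Since $\EE X\le e^{o(\Lambda)}$ and $x\ge0.4$, we obtain, uniformly in $i$,
$$\EE W_i\le\exp\left\{(1-x)\Lambda-\tfrac34(1-x^2)\Lambda+o(\Lambda)\right\}\le\exp\left\{-\tfrac1{20}(1-x)\Lambda+o(\Lambda)\right\}.$$

If the conclusion fails, then either $W_i\ge1$ for some $i\in[0.4s,0.95s]$, or $W_i\ge2^{\gamma\Lambda}$ for some $i\in[0.4s,s]$. By Markov's inequality, this has probability at most
$s\bigl(e^{-\Lambda/400}+2^{-\gamma\Lambda}\bigr)e^{o(\Lambda)}=o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:upper}]
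Fix $\gamma>0$ and an ordering of all $s$-sets. A \textit{candidate} is a red-free $s$-set that shares at least $0.9s$ vertices with some independent $s$-set. For each $s$-set $R$ define two events:
\begin{itemize}
\item $\mathcal D_R$: the set $R$ is the first candidate;
\item $\mathcal B_R$: the event $\mathcal D_R$ holds, $b(R)<\gamma\Lambda$, and $|R\cap S|\ge0.9s+1$ for some independent $(s+1)$-set $S$.
\end{itemize}
The events $\mathcal D_R$ are pairwise disjoint.

Suppose that $\mathcal G$ holds, with the $(s+1)$-set $S$, and that the conclusion of Lemma~\ref{lm:gap} holds. Every independent $s$-set is a candidate, so there is a first candidate $R$. Choose an independent $s$-set $T$ with $|T\setminus R|\le0.1s$. Since $|T\cap S|>s/2$, we have $|R\cap S|>0.4s$. Apply Lemma~\ref{lm:gap} to $R$ and an $s$-subset of $S$ containing $R\cap S$. It gives $b(R)<\gamma\Lambda$ and $|R\cap S|>0.95s\ge0.9s+1$, where we used $s\to\infty$. So $\mathcal B_R$ holds, and consequently
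\begin{equation}\label{eq:cover}
\PP(\mathcal G)\le\sum_R\PP(\mathcal B_R)+o(1).
\end{equation}

Now fix $R$. \textit{If one blue edge is added to an outcome in $\mathcal B_R$, the result lies in $\mathcal D_R$.} Indeed, adding an edge creates no new candidate. The set $R$ stays red-free, and deleting one suitable vertex of $S$ leaves an independent $s$-set with at least $0.9s$ vertices in $R$. Thus $R$ is still the first candidate.

Conditionally on $b(R)=j$, the blue edges inside $R$ are $j$ independent uniformly random $k$-subsets of $R$, independent of all other edges. Adding one more such edge produces the conditional law given $b(R)=j+1$. Therefore
$$\PP(\mathcal B_R\mid b(R)=j)\le\PP(\mathcal D_R\mid b(R)=j+1).$$
Also, $b(R)$ is Poisson with mean $\Lambda/8$, so
$$\PP(b(R)=j)=\frac{8(j+1)}{\Lambda}\,\PP(b(R)=j+1).$$
Multiplying these relations and summing over $j<\gamma\Lambda$, we get
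$$\PP(\mathcal B_R)\le\left(8\gamma+\frac8\Lambda\right)\PP(\mathcal D_R).$$
Since $\sum_R\PP(\mathcal D_R)\le1$, inequality~\eqref{eq:cover} yields $\PP(\mathcal G)\le8\gamma+o(1)$. As $\gamma>0$ is arbitrary, the proof is complete.
\end{proof}

\section{Lower bound: Harris's inequality}\label{sc:lower}
We return to the uncoloured model. For a vertex set $U$, let $A_U$ be the event that $U$ is independent. Conditioning on $A_U$ has the same effect as deleting all edges inside $U$.

Call an $s$-set $T$ \textit{far} from an $(s+1)$-set $S$ if $|S\cap T|\le s/2$. Let $F_S$ be the event that no $s$-set far from $S$ is independent. Then $\mathcal G=\bigcup_S(A_S\cap F_S)$.

\begin{lemma}\label{lm:plant}
The probability $\PP(F_S\mid A_S)$ is the same for all $(s+1)$-sets $S$, and it is at least $\PP(\alpha<s)-o(1)$.
\end{lemma}
\begin{proof}
The first claim holds by symmetry. Fix $S$, and let $Y$ be the number of independent $s$-sets far from $S$. With the convention $0/0=0$, we have $\one_{\{Y>0\}}=\sum_{T\text{ far}}\one_{A_T}/Y$. For a far set $T$ put
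$$w(T)=\frac{\PP(A_T\mid A_S)}{\PP(A_T)}=e^{\tau\binom{|S\cap T|}k}.$$
By~\eqref{eq:binom}, $w(T)\le e^{\Lambda/4}$. Deleting the edges inside $S$ cannot decrease $Y$, so $\EE[1/Y\mid A_S\cap A_T]\le\EE[1/Y\mid A_T]$. It follows that
\begin{align}
\PP(Y>0\mid A_S)&=\sum_{T\text{ far}}\PP(A_T\mid A_S)\,\EE[1/Y\mid A_S\cap A_T]
\le\EE\Bigl[\,\sum_{T\text{ far}}w(T)\frac{\one_{A_T}}Y\Bigr]\nonumber\\
&\le\sum_{T\text{ far}}w(T)\,\EE\Bigl[\frac{\one_{A_T}}X\Bigr]+e^{\Lambda/4}\,\PP(X\ne Y).\label{eq:two}
\end{align}
In the last step we replaced $Y$ by $X$ on the event $\{X=Y\}$, and bounded the sum by the largest weight on its complement.

The sum of $\one_{A_T}/X$ over all $s$-sets is $\one_{\{\alpha\ge s\}}$. By symmetry, $\EE[\one_{A_T}/X]=\PP(\alpha\ge s)/\binom ns$ for every $T$. Thus the first term in~\eqref{eq:two} equals
$$\PP(\alpha\ge s)\,\EE\left[e^{\tau\binom Ik}\one_{\{I\le s/2\}}\right]\le\PP(\alpha\ge s)+o(1).$$
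Here we used Lemma~\ref{lm:overlap} with $a=1/2$ and $\eta=1/3$, which applies because $\Lambda\sim sL$. For the second term, \eqref{eq:tail} and Lemma~\ref{lm:order} give
$$\PP(X\ne Y)\le\EE[X-Y]=\EE X\cdot\PP(I>s/2)\le e^{o(\Lambda)}\left(\frac{10s}n\right)^{s/2}=e^{-\Lambda/2+o(\Lambda)}.$$
So the second term is $o(1)$, and $\PP(Y>0\mid A_S)\le\PP(\alpha\ge s)+o(1)$. Since $F_S=\{Y=0\}$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:lower}]
Fix an ordering of all $(s+1)$-sets, and let $N_S$ be the event that no set preceding $S$ is independent. The events $A_S\cap N_S$ partition $\{\alpha>s\}$.

Conditionally on $A_S$, the edge indicators of the $k$-sets not contained in $S$ are independent, and both $N_S$ and $F_S$ are increasing in these indicators. By Harris's inequality,
$$\PP(A_S\cap N_S\cap F_S)\ge\PP(A_S\cap N_S)\,\PP(F_S\mid A_S).$$
The events on the left are disjoint and contained in $\mathcal G$. Summing over $S$ and using Lemma~\ref{lm:plant} and~\eqref{eq:c}, we conclude that
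\[\PP(\mathcal G)\ge\PP(\alpha>s)\bigl(\PP(\alpha<s)-o(1)\bigr)\ge c^2-o(1).\qedhere\]
\end{proof}

\section{Conclusion}\label{sc:concl}
The proof is short because it needs $s$ only up to a factor $1+o(1)$, and because pairs of sets with a large intersection are counted only up to a factor $e^{o(\Lambda)}$. For the same reason, it does not identify the two values. The further results of~\cite{V}, on the position of these values and on anti-concentration for smaller $p$, are not reproved here.

The exact form of~\eqref{eq:p} is needed only for the relation $\Lambda(s/n)^k=o(1)$, which says that a set of about $s^2/n$ vertices, the mean overlap of two random $s$-sets, is unlikely to contain an edge. The anti-concentration theorem of~\cite{V} leaves room to lower the power of the logarithm in~\eqref{eq:p} from $\frac{2k}{k+1}$ to $\frac2{k+1}$, and for $k=2$ this range is reached in~\cite{BH2}. It would be interesting to know whether the present argument can reach it for every $k$.

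\end{document}
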